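# Second-order optimality conditions with multipliers of small Morse index for cone constrained multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order necessary condition of Zhang, Zhang and Zhang assigns a Lagrange multiplier to each critical direction $d$. We show that this multiplier can be chosen to work on a whole subspace through $d$. The data are $C^2$, the constraint is metrically subregular, and the closed convex cone has a non-empty convex second-order tangent set in the given direction. The subspace has codimension at most $\max\{\rho-1,0\}$ in $S+\mathbb Rd$, and the inequality holds on its intersection with $S+\mathbb R_+d$. Here $S$ is the common kernel of the derivatives of the objectives and of the reduced constraint, and $\rho$ is a rank that never exceeds the dimension of the multiplier set. The bound is attained for every $\rho\ge2$. For polyhedral, second-order and semi-definite cones, $S$ is the lineality space of the critical cone. If the rank of the reduced Jacobian increases by at most $j\ge1$ near the solution, some multiplier has at most $j-1$ negative eigenvalues on $S$. The case $j=1$ of nonlinear programming is the conjecture of Andreani, Martínez and Schuverdt, proved by Mascarenhas.

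## 1. Introduction

Inequalities between vectors are understood componentwise. We write $a_+=\max\{a,0\}$, $\mathbf 1=(1,\dots,1)^T$ and $\Delta=\{\theta\in\mathbb R^l_+:\mathbf 1^T\theta=1\}$. The support function of a set $T$ is $\sigma(\cdot\mid T)$.

Let $K$ be a closed convex cone in a Euclidean space $Y$, and let $f:\mathbb R^n\to\mathbb R^l$ and $G:\mathbb R^n\to Y$ be of class $C^2$. We study the problem
$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\tag{1}$$
with feasible set $\Phi$.

**Definition 1.1.** A point $\bar x\in\Phi$ is *locally weak efficient* if $\max_i(f_i(x)-f_i(\bar x))\ge0$ for all $x\in\Phi$ near $\bar x$.

**Definition 1.2.** *Quadratic growth* holds at $\bar x\in\Phi$ if, for some $\alpha>0$, we have $\max_i(f_i(x)-f_i(\bar x))\ge\alpha\|x-\bar x\|^2$ for all $x\in\Phi$ near $\bar x$. Such a point is locally efficient.

Zhang, Zhang and Zhang [20] extended the second-order theory of [9] to Problem (1). Let $Q_\xi(d)$ be the Hessian of the Lagrangian for a multiplier $\xi$ in a critical direction $d$, corrected by the curvature of $K$. Their Theorem 3.3 gives $\sup_\xi Q_\xi(d)\ge0$ at a locally weak efficient point, under Robinson's constraint qualification and for non-empty convex second-order tangent sets. Their Theorem 3.4 shows that the strict inequality is sufficient when $K$ is also outer second-order regular. Conditions under weaker hypotheses can be found in [13, 14, 17]. In all these results the multiplier may change with the direction, and examples show that this dependence cannot be removed altogether [4, 5].

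Two lines of work describe how much a single multiplier can do. The first looks for hypotheses that make one form $Q_\xi$ nonnegative on the critical subspace. Baccari and Trad [8] treated nonlinear programs whose multipliers form a segment, using Yuan's lemma [19]; see also [15]. Andreani, Martínez and Schuverdt [3] assumed the Mangasarian–Fromovitz condition and constant rank of the active Jacobian. They conjectured that the rank may be allowed to increase by one, and Mascarenhas [16] proved this. Fukuda, Haeser and Mito [12] obtained constant rank results for second-order cone and semi-definite programs. Directional rank conditions are studied in [11].

The second line allows negative eigenvalues and bounds their number. Arutyunov [5] and Arutyunov and Pereira [7] do this for Fritz John multipliers, without a constraint qualification. Their bound is a corank of the constraint Jacobian, and it can be lowered by one for abnormal equality constraints [6]. Agrachev's topological theory of quadratic maps [1, 2] gives related bounds in terms of the number of quadratic forms.

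We prove a theorem that joins these two lines and strengthens [20, Theorem 3.3]. We keep the hypothesis of [20] on the second-order tangent set and weaken Robinson's condition to metric subregularity. For a critical direction $d$, we find one multiplier that satisfies the inequality at $d$ and whose form has at most $(\rho-1)_+$ negative eigenvalues on $S+\mathbb Rd$. The subspace $S$ and the rank $\rho$ are defined in Section 3.

The number $\rho$ is determined by derivatives at the solution. It is at most the dimension of the multiplier set, and for $d\in S$ it is at most the increase of the rank of the Jacobian. Both quantities are bounded by the corank, and $\rho$ can be as small as the order of its square root.

The proof uses the space of pairs (form, nonnegative direction), an idea taken from [1, 2]. The new step is to parametrize nearly optimal multipliers by the image of a quadratic map. This image is a cone of dimension at most $\rho$, however large the multiplier set is. The same parametrization absorbs the curvature term of $K$, which is in general not linear in the multiplier.

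Section 2 contains two theorems on families of quadratic forms. Section 3 derives the optimality conditions for Problem (1) and shows that they are sharp. Section 4 treats polyhedral, second-order and semi-definite cones, and Section 5 concludes.

## 2. Basic theorems for quadratic forms

Let $E$ be a Euclidean space. For quadratic forms on $E$, $A\succeq A'$ means that $A-A'$ is nonnegative, and $I$ denotes the form $\|\cdot\|^2$. We use standard facts on the dimension and triangulation of semialgebraic sets [10, Chapters 2 and 9]. All chains and homology groups have coefficients in $\mathbb Z_2$.

**Definition 2.1.** The *index* $\operatorname{ind}A$ of a quadratic form $A$ is the number of its negative eigenvalues, counted with multiplicity.

The forms of index at most $k$ form a closed set, and $A\succeq A'$ implies $\operatorname{ind}A\le\operatorname{ind}A'$.

**Lemma 2.2.** *If $A(d)\ge0$, then $A$ is nonnegative on a subspace of codimension $\operatorname{ind}A$ that contains $d$.*

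**Proof.** Write $E=E_+\oplus E_-$ and $d=d_++d_-$ according to the nonnegative and the negative eigenvalues. If $d_-=0$, take $E_+$. Otherwise $A(d_+)\ge-A(d_-)>0$. Let $A(\cdot,\cdot)$ be the associated bilinear form, and take
$$\Big\{x+\frac{A(x,d_+)}{A(d_+)}\,d_-:\ x\in E_+\Big\}.$$
This subspace contains $d$. The value of $A$ at the displayed vector is at least $A(x)-A(x,d_+)^2/A(d_+)$, which is nonnegative by the Cauchy–Schwarz inequality on $E_+$. $\square$

**Theorem 2.3.** *Let $E\ne\{0\}$, let $P$ be its projective space, and let $r\ge1$ be an integer. Let $\Sigma$ be a compact contractible semialgebraic set of dimension at most $r$, and let $(A_z)_{z\in\Sigma}$ be a continuous family of quadratic forms on $E$. Suppose that a continuous map $\zeta:P\to\Sigma$ satisfies*
$$A_{\zeta([h])}(h)\ge0\qquad\text{for all }h\ne0.$$
*Then for every $d\neq0$ there is $z\in\Sigma$ with $A_z(d)\ge0$ and $\operatorname{ind}A_z\le r-1$.*

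**Proof.** Put $\nu=\dim P$ and fix $\varepsilon>0$.

*Step 1: discretization.* Triangulate $\Sigma$ so finely that $A_z+\varepsilon I\succeq A_{z'}$ whenever $z$ and $z'$ lie in a common closed simplex. For each simplex $\tau$ choose $z_\tau\in\tau$ and put
$$A^\tau=A_{z_\tau}+(r+1-\dim\tau)\,\varepsilon I,\qquad P_\tau=\{[h]\in P:A^\tau(h)\ge0\}.$$
Then $A^\tau\succeq A_z$ for $z\in\tau$. If $\omega$ is a face of $\tau$, then $A^\omega\succeq A^\tau$, and hence $P_\tau\subset P_\omega$.

Shrinking the component in the negative eigenspaces of $A^\tau$ retracts $P_\tau$ by deformation onto a projective subspace of dimension $\nu-\operatorname{ind}A^\tau$. (Both sets are empty if $A^\tau$ is negative definite.) Therefore
$$H_k(P_\tau)\to H_k(P)\text{ is injective for all }k,\qquad H_k(P_\tau)=0\ \text{ for }k>\nu-\operatorname{ind}A^\tau.\tag{2}$$
Call $\tau$ *bad* if $\operatorname{ind}A^\tau\ge r$. A simplex that has a bad face is itself bad.

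*Step 2: a cycle.* Triangulate $P$ so that every $P_\tau$ is a subcomplex. Then $W=\bigcup_\tau\tau\times P_\tau$ is a subcomplex of the product cell complex $\Sigma\times P$. Its cells are the products $\tau\times e$ with $e\subset P_\tau$.

By hypothesis, $[h]\mapsto(\zeta([h]),[h])$ is a section of the projection $W\to P$. So there is a cellular $\nu$-cycle
$$c=\sum_\tau\tau\times c_\tau$$
in $W$ that projects to the fundamental class of $P$. Here $c_\tau$ is a chain of dimension $\nu-\dim\tau$ in $P_\tau$, and chains of negative dimension are zero. The two properties of $c$ read
$$\partial c_\omega=\sum_{\tau:\ \omega\text{ is a facet of }\tau}c_\tau\qquad\text{for every simplex }\omega,\tag{3}$$
$$\sum_{v\text{ a vertex}}c_v=\text{the sum of all $\nu$-simplices of }P.\tag{4}$$

If $c_\tau=\partial b$ for a chain $b$ in $P_\tau$, we may add $\partial(\tau\times b)$ to $c$. This makes $c_\tau$ zero, alters otherwise only the coefficients of the facets of $\tau$, and preserves (3) and (4). We call this *clearing* $\tau$.

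*Step 3: the simplices of dimension $r$.* If $\dim\tau=r$, then $c_\tau$ is a cycle by (3). Let $a_\tau$ be its class in $H_{\nu-r}(P)$, a group that is $\mathbb Z_2$ or $0$. Applied to the simplices of dimension $r-1$, (3) says that $\sum_\tau a_\tau\tau$ is an $r$-cycle of $\Sigma$. Since $H_r(\Sigma)=0$ and $\Sigma$ has no simplex of dimension $r+1$, every $a_\tau$ vanishes. By the injectivity in (2), $c_\tau$ bounds in $P_\tau$. We clear all simplices of dimension $r$.

*Step 4: the bad simplices.* Let $p\le r-1$, and suppose that all bad simplices of dimension greater than $p$ have zero coefficient. Let $\omega$ be a bad simplex of dimension $p$. The simplices on the right of (3) are bad, so $c_\omega$ is a cycle. Its dimension is
$$\nu-p>\nu-r\ge\nu-\operatorname{ind}A^\omega.$$
By (2) it bounds in $P_\omega$, and we clear $\omega$. Descending to $p=0$, we obtain $c_v=0$ for all bad vertices.

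Now (4) shows that $[d]\in P_v$ for some vertex $v$ that is not bad. The form $A_v+(r+1)\varepsilon I$ is thus nonnegative at $d$ and has index at most $r-1$. Let $\varepsilon\downarrow0$ and use the compactness of $\Sigma$. $\square$

**Definition 2.4.** The *rank* of a family $(B_\xi)_{\xi\in\Gamma}$ of symmetric bilinear forms on $E$ is
$$\max_{h\in E}\ \dim\operatorname{span}\{B_\xi(h,\cdot)-B_{\xi'}(h,\cdot):\ \xi,\xi'\in\Gamma\},$$
where the span is taken in the dual space of $E$.

The next theorem reduces to Yuan's lemma when $\Gamma$ is a segment and $\kappa=0$.

**Theorem 2.5.** *Let $\Gamma$ be a non-empty compact convex subset of a Euclidean space, and let $(B_\xi)_{\xi\in\Gamma}$ be a family of rank $\rho$ that depends affinely on $\xi$. Let $\kappa:\Gamma\to\mathbb R$ be bounded, concave and upper semicontinuous, and let $\ell$ be a linear functional on $E$. Put*
$$q_\xi(h)=B_\xi(h,h)+\kappa(\xi)\,\ell(h)^2,$$
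*and suppose that $\max_{\xi\in\Gamma}q_\xi(h)\ge0$ for all $h\in E$. Then for every $d\in E$ there are $\xi\in\Gamma$ and a subspace $\Pi\ni d$ of codimension at most $(\rho-1)_+$ on which $q_\xi$ is nonnegative.*

**Proof.** We may assume $E\ne\{0\}$ and $d\ne0$. Fix $\xi_0\in\Gamma$ and let $V=\operatorname{span}(\Gamma-\xi_0)$. Define a homogeneous quadratic map $F:E\to V$ by
$$\langle\xi-\xi_0,F(h)\rangle=B_\xi(h,h)-B_{\xi_0}(h,h),\qquad\xi\in\Gamma.$$
The range of $DF(h)^*$ is the span in Definition 2.4, so $\operatorname{rank}DF(h)\le\rho$ for all $h$. Hence $\operatorname{cl}F(E)$ is a semialgebraic cone of dimension at most $\rho$.

Fix $\varepsilon\in(0,1]$. For $z\in V$, let $\xi(z)$ be the maximizer over $\Gamma$ of
$$\langle\xi-\xi_0,z\rangle+\kappa(\xi)-\varepsilon\|\xi\|^2.\tag{5}$$
It exists by upper semicontinuity. By strong concavity it is unique and Lipschitz in $z$. The maximal value in (5) is also Lipschitz in $z$, so $z\mapsto\kappa(\xi(z))$ is continuous.

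For $\|h\|=1$ put
$$\zeta([h])=\frac{F(h)}{\ell(h)^2+\varepsilon}.$$
Let $\Sigma$ be the intersection of $\operatorname{cl}F(E)$ with a closed ball about the origin that contains the range of $\zeta$. This set is compact, semialgebraic and star-shaped, and its dimension is at most $\rho$.

Take a unit vector $h$, put $\hat\xi=\xi(\zeta([h]))$, and choose $\xi'\in\Gamma$ with $q_{\xi'}(h)\ge0$. Compare the values of (5) at $\hat\xi$ and $\xi'$, and multiply by $\ell(h)^2+\varepsilon$. This gives
$$q_{\hat\xi}(h)\ge q_{\xi'}(h)+\varepsilon\big(\kappa(\xi')-\kappa(\hat\xi)\big)-\varepsilon\big(\ell(h)^2+\varepsilon\big)\|\xi'\|^2\ge-M\varepsilon,$$
where $M=2\sup_\Gamma|\kappa|+(\|\ell\|^2+1)\max_\Gamma\|\xi\|^2$.

Theorem 2.3 therefore applies to $A_z=q_{\xi(z)}+M\varepsilon I$ with $r=\max\{\rho,1\}$. It yields $\xi_\varepsilon\in\Gamma$ such that $q_{\xi_\varepsilon}+M\varepsilon I$ is nonnegative at $d$ and has index at most $(\rho-1)_+$.

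Along a sequence $\varepsilon\downarrow0$ we have $\xi_\varepsilon\to\xi\in\Gamma$ and $\kappa(\xi_\varepsilon)\to\bar\kappa\le\kappa(\xi)$. Thus $q_\xi\succeq\lim q_{\xi_\varepsilon}$, so that $q_\xi(d)\ge0$ and $\operatorname{ind}q_\xi\le(\rho-1)_+$. Lemma 2.2 provides $\Pi$. $\square$

## 3. Cone constrained multi-objective optimization

Fix $\bar x\in\Phi$ and put $\bar y=G(\bar x)$. For $\xi=(\theta,\lambda)$ let $L(x,\xi)=\theta^Tf(x)+\langle\lambda,G(x)\rangle$. The multiplier set and the critical cone are
$$\Lambda=\{(\theta,\lambda)\in\Delta\times N_K(\bar y):\nabla_xL(\bar x,\theta,\lambda)=0\},$$
$$C=\{d:\ Df(\bar x)d\le0,\ DG(\bar x)d\in T_K(\bar y)\}.$$
For $\xi\in\Lambda$ and $d\in C$, the numbers $\theta^TDf(\bar x)d$ and $\langle\lambda,DG(\bar x)d\rangle$ are nonpositive and add up to zero. Hence both vanish.

The second-order tangent set $T^2_K(\bar y,u)$ consists of all $w$ for which $\bar y+t_ku+\frac12t_k^2w_k\in K$ with some $t_k\downarrow0$ and $w_k\to w$. The quantity tested in [20] is
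$$Q_\xi(d)=d^T\nabla^2_{xx}L(\bar x,\xi)d-\sigma\big(\lambda\mid T_K^2(\bar y,DG(\bar x)d)\big).$$

The constraint is *metrically subregular* at $\bar x$ if, for some $\gamma>0$,
$$\operatorname{dist}(x,\Phi)\le\gamma\operatorname{dist}(G(x),K)\quad\text{for all $x$ near }\bar x.\tag{6}$$
Robinson's constraint qualification implies (6); see [9, Theorem 2.87].

**Definition 3.1** (cf. [9, Definition 3.135]). A *reduction* of $K$ at $\bar y$ consists of a closed convex set $K_0$ in a Euclidean space and a $C^2$ map $\Xi$ into that space, defined near $\bar y$, such that $D\Xi(\bar y)$ is onto and $K$ coincides with $\Xi^{-1}(K_0)$ near $\bar y$.

The choice $\Xi=\mathrm{id}$, $K_0=K$ is always available, so this places no restriction on $K$. Fix any reduction and put
$$g=\Xi\circ G,\qquad\bar z=g(\bar x),\qquad S=\ker Df(\bar x)\cap\ker Dg(\bar x).$$

Since $\Xi$ is a submersion, the chain rules in [9, Corollary 2.91 and Proposition 3.33] give $T_K(\bar y)=D\Xi(\bar y)^{-1}T_{K_0}(\bar z)$ and
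$$T_K^2(\bar y,u)=\{w:\ D\Xi(\bar y)w+D^2\Xi(\bar y)(u,u)\in T^2_{K_0}(\bar z,D\Xi(\bar y)u)\}.\tag{7}$$
In particular $C+S=C$, and $\mu\mapsto\lambda=D\Xi(\bar y)^*\mu$ is a linear bijection from $N_{K_0}(\bar z)$ onto $N_K(\bar y)$. We identify $(\theta,\lambda)$ with $(\theta,\mu)$.

Let $B_\xi$ be the Hessian of $\theta^Tf+\langle\mu,g\rangle$ at $\bar x$, and write $\mathcal T(h)=T^2_{K_0}(\bar z,Dg(\bar x)h)$. By (7), $\mathcal T(h)$ is non-empty and convex exactly when $T^2_K(\bar y,DG(\bar x)h)$ is, and
$$Q_\xi(h)=B_\xi(h,h)-\sigma(\mu\mid\mathcal T(h)).\tag{8}$$
For $h\in S$ we have $\mathcal T(h)=T_{K_0}(\bar z)$. Thus $Q_\xi(h)=B_\xi(h,h)$ on $S$.

For a subspace $E\subset\mathbb R^n$, let $\rho(E)$ be the rank of the family $(B_\xi)_{\xi\in\Lambda}$ restricted to $E$, in the sense of Definition 2.4.

We first record the direction-by-direction condition with a uniform bound on the multipliers. The argument is the usual one by exact penalization and duality; compare [9, 14, 17].

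**Lemma 3.2.** *Let $\bar x$ be locally weak efficient and let (6) hold. There is a non-empty compact convex set $\Gamma\subset\Lambda$ with the following property: if $h\in C$ and $\mathcal T(h)$ is non-empty and convex, then $Q_\xi(h)\ge0$ for some $\xi\in\Gamma$.*

**Proof.** The submersion $\Xi$ is metrically regular at $\bar y$. Together with (6), this bounds $\operatorname{dist}(x,\Phi)$ by a multiple of $\operatorname{dist}(g(x),K_0)$ near $\bar x$. Since $f$ is locally Lipschitz, there is $c>0$ such that
$$\max_i\big(f_i(x)-f_i(\bar x)\big)+c\operatorname{dist}(g(x),K_0)\ge0\quad\text{for $x$ near }\bar x.\tag{9}$$
Let $\Gamma=\{(\theta,\mu)\in\Lambda:\|\mu\|\le c\}$.

Take $w\in\mathbb R^n$ and $\tau\in\mathcal T(h)$, and let $t_k\downarrow0$ be a sequence associated with $\tau$. Insert $x=\bar x+t_kh+\frac12t_k^2w$ in (9), use $Df(\bar x)h\le0$, and divide by $t_k^2/2$. In the limit,
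$$\max_{\theta\in\Delta,\ \|\mu\|\le c}\Big\{\theta^T\big(Df(\bar x)w+D^2f(\bar x)(h,h)\big)+\big\langle\mu,\,Dg(\bar x)w+D^2g(\bar x)(h,h)-\tau\big\rangle\Big\}\ge0.$$
The expression in braces is affine in $(\theta,\mu)$, which ranges over a compact convex set. It is also affine in $(w,\tau)$, which ranges over a convex set. By the minimax theorem [18, Corollary 37.3.2], one pair $(\theta,\mu)$ makes it nonnegative for all $(w,\tau)$. Hence
$$Df(\bar x)^T\theta+Dg(\bar x)^*\mu=0,\qquad B_{(\theta,\mu)}(h,h)\ge\sigma(\mu\mid\mathcal T(h)).$$

It remains to check that $\mu\in N_{K_0}(\bar z)$. Let $z\in K_0$ and $a>0$. Form convex combinations of $z$, with weight $at_k^2/2$, and the points of $K_0$ that define $\tau$. They show that $\tau+a(z-\bar z)\in\mathcal T(h)$. Since $\sigma(\mu\mid\mathcal T(h))$ is finite, $\langle\mu,z-\bar z\rangle\le0$. Thus $(\theta,\mu)\in\Gamma$, and (8) gives the inequality. The case $h=0$ shows that $\Gamma\ne\emptyset$. $\square$

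We can now prove the main result.

**Theorem 3.3.** *Let $\bar x$ be a locally weak efficient solution to Problem (1) at which (6) holds. Let $d\in C$ be such that $T^2_K(\bar y,DG(\bar x)d)$ is non-empty and convex, and put $E=S+\mathbb Rd$. Then there are a multiplier $\xi\in\Lambda$ and a subspace $\Pi$ such that*
$$d\in\Pi\subset E,\qquad\dim E-\dim\Pi\le(\rho(E)-1)_+,\tag{10}$$
*and*
$$Q_\xi(h)\ge0\qquad\text{for all }h\in\Pi\cap(S+\mathbb R_+d).\tag{11}$$
*In particular, with no assumption on second-order tangent sets, some $\xi\in\Lambda$ satisfies*
$$\operatorname{ind}(Q_\xi|_S)\le(\rho(S)-1)_+.\tag{12}$$

**Proof.** Let $\Gamma$ be as in Lemma 3.2. If $d\in S$, put $\ell=0$ and $\kappa=0$. Otherwise define
$$\ell(v+sd)=s\quad(v\in S,\ s\in\mathbb R),\qquad\kappa(\xi)=-\sigma(\mu\mid\mathcal T(d)).$$

The function $\kappa$ is concave and upper semicontinuous. We check that it is bounded on $\Gamma$. Since $\mu\in N_{K_0}(\bar z)$ and $\langle\mu,Dg(\bar x)d\rangle=0$, every $\tau\in\mathcal T(d)$ satisfies $\langle\mu,\tau\rangle\le0$. Fixing one such $\tau$, we get $0\le\kappa(\xi)\le\|\mu\|\,\|\tau\|$.

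For $v\in S$ and $s>0$ we have $v+sd\in C$ and $\mathcal T(v+sd)=s^2\mathcal T(d)$. Also $\mathcal T(v)=T_{K_0}(\bar z)$. All these sets are non-empty and convex. By (8), the quadratic form
$$q_\xi(h)=B_\xi(h,h)+\kappa(\xi)\ell(h)^2$$
agrees with $Q_\xi$ on $S+\mathbb R_+d$.

Lemma 3.2 gives $\max_\Gamma q_\xi(h)\ge0$ on $S+\mathbb R_+d$. Since each $q_\xi$ is even, the same holds on $E$. The family $(B_\xi)_{\xi\in\Gamma}$ has rank at most $\rho(E)$ on $E$, so Theorem 2.5 yields (10) and (11). The choice $d=0$ gives (12). $\square$

**Remark 1.** Taking $h=d$ in (11) recovers the inequality of [20, Theorem 3.3]. If $\rho(E)\le1$, then $\Pi=E$, and one multiplier serves all of $S+\mathbb R_+d$.

To estimate $\rho$, put
$$R=(f_1-f_l,\dots,f_{l-1}-f_l,\ g),\qquad j=\limsup_{x\to\bar x}\operatorname{rank}DR(x)-\operatorname{rank}DR(\bar x).$$
We call $DR$ the *reduced Jacobian*. For a single objective, $R=g$.

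**Proposition 3.4.** *Suppose that $\Lambda\neq\emptyset$.*

(i) *$\rho(E)\le\dim\Lambda$ for every subspace $E$. If $Dg(\bar x)$ is onto, then $\dim\Lambda\le l-1$.*

(ii) *$\rho(S)\le j$, and $\rho(S+\mathbb Rd)\le j+1$ for every $d$.*

**Proof.** The first bound holds because $B_\xi$ is linear in $\xi$. If $Dg(\bar x)$ is onto, then $\theta\in\Delta$ determines $\mu$. This proves (i).

For $\eta=(\theta,\mu)\in\operatorname{span}(\Lambda-\Lambda)$, let $\varphi_\eta=\theta^Tf+\langle\mu,g\rangle$. Since $\mathbf 1^T\theta=0$, this function is a linear combination of the components of $R$. Since $\nabla\varphi_\eta(\bar x)=0$, we have
$$t^{-1}\nabla\varphi_\eta(\bar x+th)\to\nabla^2\varphi_\eta(\bar x)h\qquad(t\downarrow0).$$

Suppose that, for some $h\in\mathbb R^n$, the vectors $\nabla^2\varphi_{\eta_i}(\bar x)h$, $i=1,\dots,k$, define independent functionals on $S$. The rows of $DR(\bar x)$ vanish on $S$. So these $k$ vectors, together with a maximal independent set of rows of $DR(\bar x)$, are independent. Each of them is a limit of vectors in the row space of $DR(\bar x+th)$. Hence
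$$\operatorname{rank}DR(\bar x+th)\ge\operatorname{rank}DR(\bar x)+k$$
for small $t>0$, and $k\le j$.

This proves $\rho(S)\le j$. Restricting functionals from $S+\mathbb Rd$ to $S$ lowers the dimension of their span by at most one, which gives the last bound. $\square$

The multipliers of Theorem 3.3 also suffice to characterize quadratic growth. As in [20], $K$ is *outer* (or *upper*) *second-order regular* at $\bar y$ in direction $u$ if $\operatorname{dist}(w_k,T^2_K(\bar y,u))\to0$ whenever $t_k\downarrow0$, $t_kw_k\to0$ and $\bar y+t_ku+\frac12t_k^2w_k\in K$.

**Theorem 3.5.** *Let (6) hold at $\bar x\in\Phi$, and let $\Lambda\ne\emptyset$. Suppose that, for every $d\in C$, the set $T^2_K(\bar y,DG(\bar x)d)$ is non-empty and convex and $K$ is outer second-order regular at $\bar y$ in direction $DG(\bar x)d$. The following are equivalent.*

(a) *Quadratic growth holds at $\bar x$.*

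(b) *$\sup_{\xi\in\Lambda}Q_\xi(d)>0$ for every $d\in C\setminus\{0\}$.*

(c) *There is $\beta>0$ with the following property. For every $d\in C$ there are $\xi\in\Lambda$ and a subspace $\Pi$ satisfying (10), with $E=S+\mathbb Rd$, such that $Q_\xi(h)\ge\beta\|h\|^2$ on $\Pi\cap(S+\mathbb R_+d)$.*

**Proof.** Assume (a) with constant $\alpha$. Then $\bar x$ is locally weak efficient for the objective $f-\alpha\|\cdot-\bar x\|^2\mathbf 1$. This change preserves $\Lambda$, $C$, $S$ and the differences $B_\xi-B_{\xi'}$, and it lowers $Q_\xi(h)$ by $2\alpha\|h\|^2$. Theorem 3.3 gives (c) with $\beta=2\alpha$. Taking $h=d$ in (c) gives (b).

For the remaining implication we follow [9, Theorem 3.86] and [20, Theorem 3.4]. If (a) fails, there are feasible points $x_k=\bar x+t_kd_k$ with $t_k\downarrow0$, $\|d_k\|=1$, $d_k\to d$ and $\max_i(f_i(x_k)-f_i(\bar x))\le o(t_k^2)$. Then $d\in C\setminus\{0\}$. Write
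$$G(x_k)=\bar y+t_kDG(\bar x)d+\tfrac12t_k^2w_k,$$
so that $t_kw_k\to0$. For every $\xi\in\Lambda$,
$$\tfrac12t_k^2\,d^T\nabla^2_{xx}L(\bar x,\xi)d+o(t_k^2)=L(x_k,\xi)-L(\bar x,\xi)\le\tfrac12t_k^2\langle\lambda,w_k\rangle+o(t_k^2).$$
By regularity, $\limsup_k\langle\lambda,w_k\rangle\le\sigma(\lambda\mid T^2_K(\bar y,DG(\bar x)d))$. Hence $Q_\xi(d)\le0$ for all $\xi\in\Lambda$, and (b) fails. $\square$

**Example 1** (the bound (10) is sharp). Let $m\ge2$ and $l=m+1$, and impose no constraint ($K=Y$). For $x=(s,v)\in\mathbb R\times\mathbb R^{m-1}$ put
$$F(x)=(s^2-\|v\|^2,\ 2sv)\in\mathbb R^m,$$
so that $\|F(x)\|=\|x\|^2$. Let $a_1,\dots,a_l$ be the vertices of a simplex in $\mathbb R^m$ that contains the ball of radius $2$ about the origin, and let
$$f_i(x)=\langle a_i,F(x)\rangle-\|x\|^2.$$
Then $\max_if_i(x)\ge\|x\|^2$, so quadratic growth holds at $\bar x=0$. Here $\Lambda=\Delta\times\{0\}$ and $S=C=\mathbb R^m$.

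Let $b$ be the first coordinate of $\sum_i\theta_ia_i$. For $d=(1,0)$ we have
$$Q_\xi(d)=2(b-1),\qquad Q_\xi(0,v)=-2(b+1)\|v\|^2.$$
Every multiplier with $Q_\xi(d)\ge0$ therefore has index at least $m-1$. By Theorem 3.3 and Proposition 3.4, $\rho(S)=\dim\Lambda=m$, and the bound in (10) cannot be lowered.

**Example 2** (for a general cone, $S$ cannot be replaced by $C\cap-C$). Let
$$K=\{(t,z,a,b)\in\mathbb R_+^2\times\mathbb R^N\times\mathbb R^N:\ (\|a\|+\|b\|)^2\le tz\},\qquad G(z,a,b)=(1,z,a,b),$$
$$f_1=z-\|a\|^2-3\|b\|^2,\qquad f_2=z-3\|a\|^2-\|b\|^2.$$
On $\Phi$ we have $\max\{f_1,f_2\}\ge\big|\|a\|^2-\|b\|^2\big|-(\|a\|-\|b\|)^2\ge0$. So the origin is weak efficient. Robinson's condition holds because $G$ is affine and its range meets $\operatorname{int}K$.

The set $\Lambda=\Delta\times\{(0,-1,0,0)\}$ is a segment, and $C=\{z=0\}$ is a subspace. The second-order tangent set for $d=(0,a,b)$ is the half-space $\{w:w_z\ge2(\|a\|+\|b\|)^2\}$. It follows that
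$$Q_\xi(0,a,0)=-4\theta_2\|a\|^2,\qquad Q_\xi(0,0,b)=-4\theta_1\|b\|^2.$$
Thus every $Q_\xi$ is negative definite on an $N$-dimensional subspace of $C$, although $\dim\Lambda=1$.

## 4. Three classes of cones

Each of the three cones considered in [20] has a reduction in which $\bar z=0$ and $K_0$ is a pointed closed convex cone. These reductions are written out below.

For such a reduction, $\mathcal T(d)=T_{K_0}(Dg(\bar x)d)$ is a non-empty convex cone for every $d\in C$, and the last term of (8) vanishes. Consequently
$$S=C\cap-C,\qquad Q_\xi(h)=B_\xi(h,h)\quad(h\in C,\ \xi\in\Lambda).$$
Theorem 3.3 and Proposition 3.4 then give the following statement.

**Proposition 4.1.** *Suppose that $K$ has such a reduction at $\bar y$. Let $\bar x$ be locally weak efficient and let (6) hold.*

(i) *Some $\xi\in\Lambda$ has the property that $B_\xi$ has at most $(\min\{j,\dim\Lambda\}-1)_+$ negative eigenvalues on $C\cap-C$.*

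(ii) *For every $d\in C$ there is $\xi\in\Lambda$ such that $B_\xi(d,d)\ge0$ and $B_\xi$ has at most $\min\{j,(\dim\Lambda-1)_+\}$ negative eigenvalues on $(C\cap-C)+\mathbb Rd$.*

(iii) *If $Dg(\bar x)$ is onto, both bounds are at most $(l-2)_+$.*

### 4.1. Polyhedral cone constraints

Let $K=\{0_q\}\times\mathbb R^p_-$. The map $\Xi$ deletes the inactive inequalities, and $B_\xi=\nabla^2_{xx}L(\bar x,\xi)$. For $l=1$, the number $j$ is the increase near $\bar x$ of the rank of the gradients of the constraints that are active at $\bar x$.

For $j\le1$, Proposition 4.1(i) gives a multiplier whose Hessian is nonnegative on the critical subspace. This is the statement conjectured in [3] and proved in [16], with the Mangasarian–Fromovitz condition weakened to (6). For $j\ge2$ the bound is $j-1$, and Example 3 below shows that it is attained.

### 4.2. Second-order cone constraints

Let $K$ be a product of $J\ge1$ cones of the form $\{(y_0,y'):\|y'\|\le y_0\}$. The map $\Xi$ deletes the blocks in which $\bar y$ is interior and keeps those in which $\bar y$ vanishes. It replaces each remaining block by the number $\|y'\|-y_0$, which is required to be nonpositive. Let $\mathcal B$ index these remaining blocks. With $u=DG(\bar x)h$,
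$$B_\xi(h,h)=h^T\nabla^2_{xx}L(\bar x,\xi)h-\sum_{i\in\mathcal B}\frac{\lambda_{i,0}}{\bar y_{i,0}}\Big(\|u_i'\|^2-\frac{\langle\bar y_i',u_i'\rangle^2}{\|\bar y_i'\|^2}\Big).$$

For these cones Theorem 2.5 also gives a statement on the whole critical cone, even when $S$ is small.

**Proposition 4.2.** *Let $\bar x$ be locally weak efficient, let (6) hold, and let $d$ lie in the relative interior of $C$. There are $\xi\in\Lambda$ and a subspace $\Pi$ of $\operatorname{span}C$ containing $d$ such that $Q_\xi\ge0$ on $C\cap\Pi$ and*
$$\dim\operatorname{span}C-\dim\Pi\le\rho(\operatorname{span}C)+l+2J-2.$$

**Proof.** The cone $C$ is defined by at most $l+J$ inequalities $a_i(h)\ge\|A_ih\|$, with $a_i$ and $A_i$ linear. The set $\mathcal I=\{i:A_i\ne0\}$ has at most $J$ elements. Write $a=(a_i)$ and let
$$E=\{h\in\operatorname{span}C:\ a(h)\in\mathbb R\,a(d)\}.$$
If $a(d)\ne0$, the codimension of $E$ in $\operatorname{span}C$ is at most $l+J-1$. If $a(d)=0$, then $a$ vanishes on $C$ because $d\in\operatorname{ri}C$, and $E=\operatorname{span}C$.

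Put $p_i(h)=a_i(h)^2-\|A_ih\|^2$. For $h\in E$ we have $a(h)\ge0$ or $a(h)\le0$. Hence $h\in C\cup-C$ if and only if $p_i(h)\ge0$ for all $i\in\mathcal I$.

Take $\Gamma$ from Lemma 3.2 and fix $\varepsilon>0$. The unit vectors $h\in E$ with $\max_\Gamma B_\xi(h,h)\le-\varepsilon$ form a compact set that misses $C\cup-C$. So, for large $M$,
$$\max_{\xi\in\Gamma,\ \beta\in[0,M]^{\mathcal I}}\Big\{B_\xi(h,h)+\varepsilon\|h\|^2-\sum_{i\in\mathcal I}\beta_ip_i(h)\Big\}\ge0\qquad\text{for all }h\in E.$$
This affine family has rank at most $\rho(\operatorname{span}C)+J$. Theorem 2.5 gives $\xi_\varepsilon\in\Gamma$ and a subspace $\Pi_\varepsilon\ni d$ of codimension at most $\rho(\operatorname{span}C)+J-1$ in $E$ such that
$$B_{\xi_\varepsilon}(h,h)\ge-\varepsilon\|h\|^2\qquad\text{on }C\cap\Pi_\varepsilon.$$

Along a sequence $\varepsilon\downarrow0$, the dimension of $\Pi_\varepsilon$ is constant, $\Pi_\varepsilon\to\Pi$ and $\xi_\varepsilon\to\xi$. Every $h\in\Pi\cap\operatorname{ri}C$ is a limit of vectors in $\Pi_\varepsilon\cap C$, so $B_\xi(h,h)\ge0$. Since $d\in\Pi\cap\operatorname{ri}C$, such vectors $h$ are dense in $\Pi\cap C$. $\square$

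### 4.3. Semi-definite cone constraints

Let $K=\mathbb S^p_+$. Choose an orthonormal basis in which $\bar y=\operatorname{diag}(\bar y_{11},0)$ with $\bar y_{11}$ positive definite. The Schur complement $\Xi(y)=y_{22}-y_{21}y_{11}^{-1}y_{12}$ reduces $K$ to a smaller semi-definite cone. With $U=DG(\bar x)h$ and the pseudoinverse $\bar y^\dagger$,
$$S=\{h:\ Df(\bar x)h=0,\ U_{22}=0\},\qquad B_\xi(h,h)=h^T\nabla^2_{xx}L(\bar x,\xi)h-2\langle\lambda,U\bar y^\dagger U\rangle.$$
In our sign convention $\lambda$ is negative semi-definite.

**Example 3** (the bounds (12) and $j-1$ are sharp). Let $p\ge2$ and $k\ge0$. For $(z,v,w)\in\mathbb R\times\mathbb R^p\times\mathbb R^k$ consider
$$\min\ z+\|w\|^2\quad\text{s.t.}\quad\big(z+\tfrac34\|v\|^2\big)I_p-vv^T\in\mathbb S^p_+.$$
Feasibility means $z\ge\|v\|^2/4$. The origin is the solution, and Robinson's condition holds there. The multipliers are $\lambda=-X$ with $X\in\mathbb S^p_+$ and $\operatorname{tr}X=1$. Moreover $S=C=\{z=0\}$, and
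$$Q_\xi(0,v,w)=2v^T\big(X-\tfrac34I_p\big)v+2\|w\|^2.$$

At most one eigenvalue of $X$ reaches $3/4$. Hence *every* multiplier has index at least $p-1$ on $S$. The constraint involves $p+1$ variables and its Jacobian has rank one at the origin, so $j\le p$. By (12) and Proposition 3.4, $\rho(S)=j=p$, and both bounds are attained.

In this example $\dim\Lambda$ and the corank of the Jacobian both equal $p(p+1)/2-1$, and $\dim S=p+k$ is arbitrarily large. A bound in terms of the corank is therefore quadratic in $p$, whereas (12) gives the exact value $p-1$.

There is also a polyhedral version. Choose finitely many unit vectors $e_i$ with $\max_i\langle e_i,v\rangle^2\ge\frac78\|v\|^2$ for all $v$, and use the constraints $\langle e_i,v\rangle^2-\frac34\|v\|^2\le z$. The same argument applies with $X=\sum_i\lambda_ie_ie_i^T$.

## 5. Conclusion

Under metric subregularity and the tangent set hypothesis of [20], the multiplier in the second-order necessary condition can be chosen with index at most $(\rho-1)_+$ on $S+\mathbb Rd$, and this number is best possible. For outer second-order regular cones, multipliers of this kind characterize quadratic growth.

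The gain lies in the set of directions served by one multiplier. The new condition is deduced from the direction-by-direction inequality, so it accepts the same points when all critical directions are tested. Unlike the Fritz John conditions of [5, 7], it uses a constraint qualification, and in return the objective weights never all vanish. We have not determined the best bound in (12) that depends on $\dim\Lambda$ alone.

## References

[1] A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *J. Soviet Math.*, **49** (1990), 990–1013.

[2] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.*, **105** (2012), 622–660.

[3] R. Andreani, J. M. Martínez and M. L. Schuverdt, On second-order optimality conditions for nonlinear programming, *Optimization*, **56** (2007), 529–542.

[4] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.*, **10** (2000), 1116–1135.

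[5] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[6] A. V. Arutyunov and D. Yu. Karamzin, Necessary optimality conditions in an abnormal optimization problem with equality constraints, *Comput. Math. Math. Phys.*, **46** (2006).

[7] A. V. Arutyunov and F. L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions, *Math. Oper. Res.*, **31** (2006), 1–12.

[8] A. Baccari and A. Trad, On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints, *SIAM J. Optim.*, **15** (2005), 394–408.

[9] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[11] *Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming*, preprint, arXiv:2612.11373, 2026.

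[12] E. H. Fukuda, G. Haeser and L. M. Mito, On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming, *Set-Valued Var. Anal.*, **31** (2023).

[13] H. Gfrerer, Second-order optimality conditions for scalar and vector optimization problems in Banach spaces, *SIAM J. Control Optim.*, **45** (2006), 972–997.

[14] H. Gfrerer, J. J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, *Math. Oper. Res.*, **47** (2022), 2344–2365.

[15] G. Haeser, An extension of Yuan's lemma and its applications in optimization, *J. Optim. Theory Appl.*, **174** (2017), 641–649.

[16] W. F. Mascarenhas, A simple canonical form for nonlinear programming problems and its use, *J. Optim. Theory Appl.*, **181** (2019), 456–469.

[17] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.*, **374** (2021), 1711–1763.

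[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[19] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.*, **47** (1990), 53–63.

[20] L. Zhang, J. Zhang and Y. Zhang, Second-order optimality conditions for cone constrained multi-objective optimization, *J. Ind. Manag. Optim.*, **14** (2018).
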